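# Uniformly valid analytic inference with multiway and dyadic clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider tests on the mean of a clustered array. For a scalar mean and two dimensions of clustering, Davezies, D'Haultfœuille and Guyonvarch (2025) give a test that is valid in non-Gaussian regimes and equivalent to the usual test in Gaussian ones, uniformly under restrictions on the variance components. We obtain both properties for any number of dimensions, for dyadic and polyadic data, and for vector means whose components converge at different rates. Our test adds a spectral term to the usual variance matrix and keeps the chi-square critical value. Its uniform validity requires only uniform integrability. It is equivalent to the usual test along every sequence for which the mean is asymptotically Gaussian. The constant in the correction is explicit but very large, so we also give a scalar variant with moderate constants and one tuning sequence.

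**Keywords:** multiway clustering, dyadic data, uniform inference, degeneracy.

**JEL Codes:** C12, C13.

## 1 Introduction

Economic data are often exposed to several kinds of common shocks. A trade flow, for example, shares shocks with all flows involving the same exporter, importer or product. The standard response is a Wald test based on the variance estimator $\widehat V_u$ of Cameron, Gelbach and Miller (2011), or on its dyadic version (Fafchamps and Gubert, 2007). When the shocks interact, however, the sample mean need not be asymptotically Gaussian, $\widehat V_u$ may be negative, and the test may overreject (Menzel, 2021).

Davezies, D'Haultfœuille and Guyonvarch (2025, DDG hereafter) study a remedy for two-way clustering, also suggested by MacKinnon, Nielsen and Webb (2024): use the largest of the usual standard error and the two one-way standard errors. Their main results, Theorems 1 and 2, show that this scalar test is valid, and that it loses nothing in Gaussian regimes. Uniformity holds under a compactness condition and a restriction on the variance components.

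DDG also document the limits of this remedy. At a nominal level of 5%, they report rejection rates of about 11% when their restriction fails, 30% for a bivariate mean and 25% for dyadic data. They leave three questions open: whether the restrictions can be weakened, whether the approach extends to three or more dimensions, and whether analytic inference is possible with dyadic data.

We show that one analytic test achieves the conclusions of their theorems in all these settings. It is the Wald test based, up to a positive part, on $\widehat V_u+\kappa\widehat\rho\,\widehat S$. Here $\widehat S$ is the sum of the cluster-robust matrices that enter $\widehat V_u$, $\widehat\rho$ is a normalized largest singular value of the data, and $\kappa$ is a constant. The test is not randomized, and it is invariant to the labels of the clusters and to affine transformations of the data. Under a uniform integrability condition, it has three properties.

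1. It controls size uniformly, with no compactness condition and no restriction on variance components or relative rates.
2. Its confidence region shrinks at the rate of the standard deviation of the mean, in every direction.
3. $\widehat\rho$ vanishes if and only if the standardized mean is asymptotically standard Gaussian. The test is then equivalent to the usual one.

As an application, we test a coefficient of a linear model without DDG's assumption that all moments converge at the same rate.

This generality has a cost. The value of $\kappa$ that we can justify does not depend on the sample size or on the data generating process (DGP), but it is far too large for applied work. For scalar means we therefore add a variant with moderate constants, which needs a diverging tuning sequence. In non-Gaussian regimes where DDG's test is valid, we do not claim to match its power.

**Related literature.** Besides DDG, the closest paper is Hounyo and Lin (2026). For a scalar parameter under two-way clustering, they construct a bootstrap that is uniformly valid, including in DDG's scalar counterexample, and exact when the interaction between row and column shocks is negligible. They already use singular values to detect this interaction. They require moments of order above eight, a summable envelope for the coefficients of the interaction, and tuning sequences. Theorem 2 below needs none of these. It also covers any number of dimensions, dyadic data, joint hypotheses, and Gaussian limits produced by an interaction of growing rank. On the other hand, they allow serially and spatially dependent shocks, which we do not.

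Menzel (2021) proposes a bootstrap that is pointwise exact and another that is uniformly valid but possibly conservative. Hounyo, Lin, Song and Wang (2026) obtain uniformly exact two-way inference from random matchings, including for GMM with unequal rates, at the price of a slower rate under degeneracy. Davezies, D'Haultfœuille and Guyonvarch (2021), Chiang and Sasaki (2023), Le Minh (2026) and Harrison and Jacho-Chavez (2026) give conditions under which Gaussian inference is justified. To our knowledge, uniform validity and equivalence to the usual test in all Gaussian regimes have not been obtained together beyond the scalar two-way case.

Our proofs borrow several ideas. Attaching Gaussian multipliers to clusters goes back to the bootstrap of degenerate U-statistics (Dehling and Mikosch, 1994), and underlies the wild bootstraps of Menzel and of Hounyo and Lin. We justify it by Lindeberg replacement, as in Mossel, O'Donnell and Oleszkiewicz (2010). We also use Stein's method on Gaussian space (Nourdin and Peccati, 2009) and control its error by the operator norm of a Hessian (Chatterjee, 2009). The main new step is Lemma 3, which shows that an *observed* operator norm compensates for this error at the unchanged critical value, in any degree.

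**Organization of the paper.** Section 2 defines the test and states the pointwise and uniform results. Section 3 turns to moment conditions, and Section 4 concludes. All proofs are in the appendix.

## 2 Inference on expectations

### 2.1 Set-up and inference method

There are $R$ disjoint populations of clusters, and we sample $C_r$ clusters from population $r$. Fix positive integers $m_1,\dots,m_R$ with $K:=\sum_r m_r\ge2$. A *cell* $I$ is a set containing $m_r$ sampled clusters of population $r$, for each $r$. We observe $Y_I\in\mathbb R^d$ in each of the $N$ cells.

Multiway clustering corresponds to $m_1=\dots=m_R=1$. Dyadic data correspond to $R=1$ and $m_1=2$, and exporter–importer–product data to $(m_1,m_2)=(2,1)$. Directed observations are first averaged within each cell, which leaves the sample mean $\overline Y$ unchanged. We wish to test that $\theta_0:=E[Y_I]$ equals $\theta$, at level $\alpha\in(0,1)$.

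Let $\mathcal J$ be the collection of nonempty subsets of cells. For $J\in\mathcal J$, let $T_J:=N^{-1}\sum_{I\supseteq J}(Y_I-\overline Y)$, and define

$$\widehat V_u:=\sum_{J\in\mathcal J}(-1)^{|J|+1}T_JT_J',\qquad \widehat S:=\sum_{J\in\mathcal J}T_JT_J',\qquad \widehat S_1:=\sum_{|J|=1}T_JT_J'.$$

By inclusion–exclusion, $\widehat V_u=N^{-2}\sum_{I_1\cap I_2\ne\emptyset}(Y_{I_1}-\overline Y)(Y_{I_2}-\overline Y)'$, which is the usual estimator.

For $v\in\mathbb R^d$, let $\widehat M(v)$ be the symmetric matrix indexed by $\mathcal J\times\mathcal J$ whose $(A,B)$ entry is $v'T_{A\cup B}$ if $A\cap B=\emptyset$ and $A\cup B\in\mathcal J$, and zero otherwise. Let $\|\cdot\|$ be the operator norm and $v_1,\dots,v_d$ the columns of $\widehat S^{-1/2}$. We set

$$\widehat\rho:=\Big\|\sum_{j=1}^d\widehat M(v_j)^2\Big\|^{1/2},\qquad 
\widehat V:=\widehat S^{1/2}\big(\widehat S^{-1/2}\widehat V_u\widehat S^{-1/2}\big)_+\widehat S^{1/2}+\kappa\widehat\rho\,\widehat S,$$

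where $(\cdot)_+$ replaces negative eigenvalues by zero. Let $G_d$ be the $\chi^2(d)$ distribution function and $q:=G_d^{-1}(1-\alpha)$. Our test is

$$\phi_\alpha:=\mathbf 1\{(\overline Y-\theta)'\widehat V^{-1}(\overline Y-\theta)>q\},\tag{1}$$

with $\phi_\alpha:=0$ if $\widehat S$ is singular. Otherwise $\widehat\rho>0$, so $\widehat V$ is positive definite. The usual test $\phi_{u,\alpha}$ has $\widehat V_u$ in place of $\widehat V$.

An invertible linear transformation of the data leaves $\widehat\rho$ unchanged and conjugates $\widehat S^{-1/2}\widehat V_u\widehat S^{-1/2}$ by an orthogonal matrix. The test is therefore affine invariant. Theorems 1 and 2 hold for every fixed $\kappa\ge\kappa_0$, where

$$\kappa_0:=\Lambda^{45},\qquad \Lambda:=\max\Big\{e^{Kd^2},\ \frac1\alpha,\ q,\ \frac1q,\ \max_{x\in[q/2,\,q+1]}\frac1{G_d'(x)}\Big\}.\tag{2}$$

**Example 1.** For a scalar mean, $\widehat V=\max(\widehat V_u,0)+\kappa\widehat\lambda\,\widehat S^{1/2}$, with $\widehat\lambda:=\|\widehat M(1)\|$. Under two-way clustering, and in DDG's notation, $\widehat V_u=\widehat V_1+\widehat V_2-\widehat V_{12}$ and $\widehat S=\widehat V_1+\widehat V_2+\widehat V_{12}$. Moreover, $\widehat\lambda$ is the largest singular value of the matrix $\big((Y_{ij}-\overline Y)/(C_1C_2)\big)_{i,j}$.

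### 2.2 Assumptions

**Assumption 1.** *We have $Y_I=\tau\big((U_e)_{\emptyset\ne e\subseteq I}\big)$, where the $U_e$ are i.i.d. and $\tau$ is invariant to permutations of the clusters of $I$ within each population. Moreover, $E|Y_I|^2<\infty$ and $\mathrm{Var}(Y_I)$ is nonsingular. The function $\tau$ may depend on the sample size.*

For multiway and polyadic data, this is the Aldous–Hoover–Kallenberg representation of a dissociated exchangeable array (Kallenberg, 2005). With two-way clustering, it is thus DDG's Assumption 1.

**Assumption 2.** *The $C_r$ depend on an index $n$, and $\underline C:=\min_rC_r\to\infty$ as $n\to\infty$. The integers $d,m_1,\dots,m_R$ are fixed.*

The $C_r$ may grow at arbitrarily different rates.

### 2.3 A useful decomposition

Let $E_i$ be the operator that integrates out all $U_e$ with $i\in e$. For $J\subseteq I$, let $\pi_J$ be the proportion of cells that contain $J$, and define

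$$h_J:=E[Y_I-\theta_0\mid U_e,\ e\subseteq J],\qquad \gamma_J:=\prod_{i\in J}(1-E_i)\,h_J,\qquad W_J:=\pi_J\gamma_J.$$

Attach a real variable $x_i$ to each cluster. Write $x^J:=\prod_{i\in J}x_i$ and $\partial_J:=\prod_{i\in J}\partial/\partial x_i$. We consider the random polynomial $f_0(x):=\sum_{J\in\mathcal J}W_Jx^J$, and we let $\Sigma:=\mathrm{Var}(\overline Y)$ and $\iota:=(1,\dots,1)$.

**Lemma 1.** *Under Assumption 1, $\overline Y-\theta_0=f_0(\iota)$, and $\Sigma\succeq\pi_J\mathrm{Var}(h_J)$ for all $J\in\mathcal J$. In particular, $\Sigma$ is nonsingular. If $\Sigma=\mathrm I$, then*

$$E\sum_{J\in\mathcal J}|T_J-\partial_Jf_0(\iota)|^2\le 2^{K+2}Kd/\underline C.$$

The estimation error is thus the value of a polynomial at one point, and the $T_J$ approximate all its derivatives at that point.

### 2.4 Pointwise results

**Theorem 1.** *Suppose that Assumptions 1–2 hold, the DGP does not depend on $n$, $\kappa\ge\kappa_0$ and $\theta=\theta_0$. Then*

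$$\limsup_{n\to\infty}E[\phi_\alpha]\le\alpha.$$

*If $\Sigma^{-1/2}(\overline Y-\theta_0)\overset d\to\mathcal N(0,\mathrm I)$, then $E[\phi_\alpha]\to\alpha$.*

For a scalar mean and two-way clustering, these are the conclusions of DDG's Theorem 1. Their proof exploits the fact that, in the non-Gaussian case, the mean is asymptotically centered Gaussian given the shocks of one dimension. This fails for the three-way array $U_iU_j+U_jU_k+U_iU_k$, for the dyadic array $U_iU_j$, and for their bivariate counterexample $(U_i+U_j+U_{ij},\,U_iU_j)'$. Theorem 1 covers all three. It follows from the uniform result below.

### 2.5 Uniform results

Let $\eta$ be a function with $\eta(b)\to0$ as $b\to\infty$. We denote by $\mathcal P_\eta$ the set of DGPs that satisfy Assumption 1 and, for all $J$, $v\in\mathbb R^d$ and $b>0$,

$$E\Big[(v'h_J)^2\,\mathbf 1\big\{(v'h_J)^2>b\,E[(v'h_J)^2]\big\}\Big]\le\eta(b)\,E[(v'h_J)^2].\tag{3}$$

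For $J=I$, this is the standard condition for uniform validity of the $t$-test with i.i.d. data. A common bound on the standardized moments of the $v'h_J$, of any order above two, is sufficient. The variance components may vanish, or tend to zero at any rate.

**Theorem 2.** *Suppose that Assumption 2 holds, and fix $\eta$ and $\kappa\ge\kappa_0$.*

*(i) If $\theta=\theta_{0P}$, then*

$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_\eta}E_P[\phi_\alpha]\le\alpha.$$

*(ii) Along any sequence in $\mathcal P_\eta$, $\widehat S$ is nonsingular with probability tending to one, and $\Sigma^{-1/2}\widehat V\Sigma^{-1/2}=O_P(1)$.*

*(iii) Along any sequence in $\mathcal P_\eta$, $\Sigma^{-1/2}(\overline Y-\theta_0)\overset d\to\mathcal N(0,\mathrm I)$ if and only if $\widehat\rho\overset p\to0$. In that case, $\Sigma^{-1/2}\widehat V\Sigma^{-1/2}$ and $\Sigma^{-1/2}\widehat V_u\Sigma^{-1/2}$ both converge in probability to $\mathrm I$. Consequently, $P(\phi_\alpha\ne\phi_{u,\alpha})\to0$ for every sequence of tested values, and $E[\phi_\alpha]\to\alpha$ under the null.*

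Let us compare this with DDG's Theorem 2. Their class $\mathcal P_{m,H}$ bounds $\mathrm{Var}(Y_I)$ from below. It also requires $\tau$ and the standardized row and column effects to lie in a compact subset of $L_2$. Compact sets are uniformly square integrable, so $\mathcal P_{m,H}\subseteq\mathcal P_\eta$ for some $\eta$. This inclusion does not use their restriction on the variance components. Every sequence in their class $\mathcal P^G_{m,H}$ is asymptotically Gaussian, so (iii) gives uniform exactness on that class.

**Example 2.** Polynomials of bounded degree in Gaussian shocks have bounded kurtosis. A single class $\mathcal P_\eta$ therefore contains the whole sequence $Y_{ij}=(U_i+U_j)/n^{1/2}+\zeta U_iU_j$, with $C_1=C_2=n$, along which DDG's test can overreject. It also contains $Y_{ij}=k_n^{-1/2}\sum_{l\le k_n}U_{i,l}U_{j,l}$ with $k_n\to\infty$. In this second sequence, the interaction accounts for all the variance and satisfies no compactness or envelope condition. The mean is nevertheless asymptotically Gaussian, so our test is asymptotically exact.

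The proof of Theorem 2 has two steps. We first show that $\iota$ can be replaced by a standard Gaussian vector $\xi$, jointly in the mean and in all the statistics that enter the test. The problem then concerns a multilinear polynomial $f(\xi)$ and its derivatives.

Next, let $\delta$ be the typical size of the operator norm of the higher derivatives of $f$. By Stein's method, the usual test exceeds its level by at most a multiple of $\delta$. Inflating the variance by a larger multiple of $\delta$ would offset this. But $\delta$ is unknown, and for $K\ge3$ its observed counterpart remains random in the limit. The key fact is that the *logarithm* of the observed norm is a $\sqrt K$-Lipschitz function of $\xi$, whatever the polynomial. The observed norm is thus rarely much smaller than $\delta$.

**A variant with moderate constants.** Let $d=1$ and $z:=z_{1-\alpha/2}$, the standard normal quantile. For multiway clustering, let $z^*:=G_K^{-1}(1-\alpha)^{1/2}$. For the other designs, let $z^*:=z+2\sqrt K$. Given a sequence $\kappa_n$, define

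$$\widehat H:=\min\Big\{z\big(\max(\widehat V_u,0)+\kappa_n\widehat\lambda\,\widehat S^{1/2}\big)^{1/2},\ \ z^*\widehat S_1^{1/2}+\widehat\lambda\sum_{k=2}^K\frac{(z^*)^k}{k\sqrt{(k-1)!}}\Big\}.$$

**Theorem 3.** *Suppose that Assumption 2 holds, $d=1$ and $\kappa_n\to\infty$. Then*

$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_\eta}P\big(|\overline Y-\theta_{0P}|>\widehat H\big)\le\alpha.$$

*Along any sequence in $\mathcal P_\eta$, $\widehat H=O_P(\Sigma^{1/2})$. If also $\kappa_n\widehat\rho\overset p\to0$, then $\widehat H/\Sigma^{1/2}\overset p\to z$.*

With two-way clustering and $\alpha=5\%$, the half-length $\widehat H$ never exceeds $2.45(\widehat V_1+\widehat V_2)^{1/2}+3\widehat\lambda$. Validity and the rate hold for every diverging $\kappa_n$. Asymptotically, its choice only determines the Gaussian sequences along which the interval matches the usual one.

## 3 Inference based on moment conditions

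Suppose that $E[\psi_I(\beta_0)]=0$, where $\psi_I(\beta)$ sums a moment function over the units of cell $I$. Applying (1) to the array $\psi_I(\beta)$, with $\theta=0$, gives a test of $\beta_0=\beta$. Theorem 2 applies whether or not $\beta_0$ is identified and whether or not the moments converge at a common rate.

Inference on a single coefficient is harder. DDG show that the usual linearization can fail when rates differ, and their Assumption 5 excludes this case. In linear models, we can avoid linearizing by writing the null as a polynomial restriction and estimating the polynomial without bias. Sturma, Drton and Leung (2024) use this classical device with i.i.d. data.

Let $\psi_I(\beta)=B_I-A_I\beta$, where $A_I$ is $p\times p$ with columns $A_{I,1},\dots,A_{I,p}$. This covers least squares and just-identified instrumental variables. Let $\theta_0$ be the first coordinate of $\beta_0$. For a set $L$ containing $pm_r$ clusters of each population $r$, let $Y^*_L(\theta)$ be the average of

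$$\det\big[B_{I_1}-\theta A_{I_1,1},\ A_{I_2,2},\ \dots,\ A_{I_p,p}\big]$$

over the ordered partitions of $L$ into cells $I_1,\dots,I_p$. Disjoint cells are independent, so $E[Y_L^*(\theta)]=(\theta_0-\theta)\det E[A_I]$. Let $\phi^*_\alpha$ be the test (1) that this scalar array has mean zero. We take a fixed $\kappa\ge\kappa_0$, with $(pK,1)$ in place of $(K,d)$ in (2).

**Theorem 4.** *Suppose that $(A_I,B_I)$ has the representation in Assumption 1, has finite second moments and has a law that does not depend on $n$. Suppose also that $E[\psi_I(\beta_0)]=0$ and that Assumption 2 holds.*

*(i) If $\theta=\theta_0$, then $\limsup_nE[\phi^*_\alpha]\le\alpha$.*

*(ii) Write $\overline\psi:=\overline{\psi(\beta_0)}$. Suppose further that $E[A_I]$ is invertible and that $\mathrm{Var}(\overline\psi)$ is nonsingular with bounded condition number. Let $\overline\Psi$ and $\widehat\theta$ be the first coordinates of $E[A_I]^{-1}\overline\psi$ and $\overline A^{-1}\overline B$, and let $\sigma_n^2:=\mathrm{Var}(\overline\Psi)$. If $\overline\Psi/\sigma_n\overset d\to\mathcal N(0,1)$ and $\theta-\theta_0=O(\sigma_n)$, then $\phi^*_\alpha=\mathbf 1\{|\widehat\theta-\theta|>z\sigma_n\}$ with probability tending to one.*

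Validity thus requires neither a common rate nor a rank condition. When these conditions hold and the estimator is asymptotically Gaussian, the test has the local power of the $t$-test with known variance. Its computational cost, however, grows quickly with $p$.

## 4 Conclusion

One spectral correction makes the cluster-robust Wald test uniformly valid, without changing it asymptotically in any Gaussian regime. This holds for multiway and polyadic arrays of any order and for joint hypotheses.

Two questions remain open. The first is the smallest valid $\kappa$, for which (2) is only a crude bound. The second is whether Theorem 4 extends to functionals of nonlinear GMM estimators.

## Appendix A: Proofs

We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|X\|_p:=(E|X|^p)^{1/p}$. The letter $c$ denotes constants that do not depend on $n$ or on the DGP in $\mathcal P_\eta$. The vector $\xi$ is standard Gaussian, has one coordinate per cluster, and is independent of the data. Note that $\Lambda\ge e^2>7$.

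We use five known facts. For the first four, see Ledoux (2001) and Janson (1997).

- **(G1)** $\mathrm{Var}(g(\xi))\le E|\nabla g(\xi)|^2$.
- **(G2)** If $g$ is $L$-Lipschitz, then $E\,e^{p(g(\xi)-Eg(\xi))}\le e^{p^2L^2/2}$ for all real $p$.
- **(G3)** If $g$ is a vector of polynomials of degree at most $K$, then $\|g(\xi)\|_p\le(p-1)^{K/2}\|g(\xi)\|_2$ for $p\ge2$.
- **(G4)** Let $\Phi$ be the standard normal distribution function. If $P(\xi\in A)\ge\Phi(a)$, then $P(\mathrm{dist}(\xi,A)\le x)\ge\Phi(a+x)$ for $x\ge0$.
- **(G5)** Let $g(x)=\sum_Ja_Jx^J$ be real-valued, of degree at most $K$. For $k,l\ge1$ and $p\ge2$, the matrix $(a_{A\cup B}\mathbf 1\{A\cap B=\emptyset\})_{|A|=k,|B|=l}$ has operator norm at most $c_K\|g(\xi)\|_p/p$, where $c_K$ depends only on $K$.

Fact (G5) is the lower bound in Theorem 1.3 of Adamczak and Wolff (2015), which builds on Latała (2006). We keep from that bound only the partition of $\{1,\dots,k+l\}$ into two blocks of sizes $k$ and $l$.

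### A.1 Three key lemmas

A *jet* is a family $t=(t_J)_{J\in\mathcal J\cup\{\emptyset\}}$ of vectors in $\mathbb R^d$. We set $t_J=0$ for all other $J$. Let $F:=t_\emptyset$. Define $V,S,S_1,M(v)$ as in Section 2.1, with $t_J$ in place of $T_J$ and with $V$ the analogue of $\widehat V_u$. Let $M_j$ be $M(v)$ for $v$ the $j$-th basis vector, and put

$$s:=(\mathrm{tr}\,S)^{1/2},\qquad \lambda:=\Big(\sum_j\|M_j\|^2\Big)^{1/2},\qquad \mu:=\lambda_{\min}(S),\qquad w:=\frac{\lambda\mu}s.$$

We have $-S\preceq V\preceq S$ and $\lambda^2\le\sum_j|M_j|^2\le2^Ks^2$. Let $\Xi(t):=(F,V,S,S_1,\lambda)$.

The jet of the data, $\widehat t$, is given by $\widehat t_\emptyset=\overline Y-\theta_0$ and $\widehat t_J=T_J$. The jet at $x$ of a polynomial $f(x)=\sum_{J\in\mathcal J}a_Jx^J$ is $(\partial_Jf(x))_J$. We call $f$ *standardized* if $\sum_Ja_Ja_J'=\mathrm I$.

In the first two lemmas, $f$ is nonrandom and standardized, all quantities refer to its jet $t$ at $\xi$, and $\delta:=\|\lambda\|_4$.

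**Lemma 2.**

*(a) $\|t\|_4\le\Lambda$, and $\|t\|_p\le(2(p-1))^{K/2}d^{1/2}$ for all $p\ge2$.*

*(b) $E[S_1]\succeq\mathrm I$. Each of $\|V-\mathrm I\|_2$, $\|S_1-E[S_1]\|_2$ and $\sup_v|E\,e^{\mathrm iv'F}-e^{-|v|^2/2}|$ is at most $2\Lambda\delta$.*

*(c) $\|1/\mu\|_2\le\Lambda^8$. If $\delta>0$, then $\|1/w\|_2\le\Lambda^{22}/\delta$.*

**Lemma 3.** *For all $\kappa\ge\kappa_0$ and $\varepsilon\in[0,q/2]$,*

$$P\big(|F|^2+\varepsilon>q\,[\lambda_{\min}(V)+\kappa w]\big)\le1-G_d(q-\varepsilon).$$

**Lemma 4.** *Suppose that Assumption 2 holds, and consider a sequence in $\mathcal P_\eta$ with $\Sigma=\mathrm I$. There are random standardized polynomials $f_n$, independent of $\xi$, whose jets $t^*$ at $\xi$ have the following property. The sequences $\Xi(\widehat t)$ and $\Xi(t^*)$ are tight, and $E[g(\Xi(\widehat t))]-E[g(\Xi(t^*))]\to0$ for every bounded continuous $g$.*

### A.2 Proof of the main results

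#### Lemma 1

Let $C(i)$ be the sample size of the population of cluster $i$, and put $\pi_J=0$ for nonempty $J\notin\mathcal J$. The ratio $\pi_{J\cup L}/\pi_L$ is the probability that a uniformly drawn cell contains $J$, given that it contains $L$. Hence, for $L\in\mathcal J\cup\{\emptyset\}$,

$$\sum_{J\in\mathcal J}\frac{\pi_{J\cup L}}{\pi_L}=2^K-1,\qquad \frac{\pi_{J\cup L}}{\pi_L}\le\frac K{\underline C}\ \text{ if }J\not\subseteq L,\qquad \pi_J\le\prod_{i\in J}\frac K{C(i)}.\tag{4}$$

The $E_i$ are commuting orthogonal projections. Expanding $\prod_{i\in J}[(1-E_i)+E_i]\,h_J$ gives $h_J=\sum_{\emptyset\ne L\subseteq J}\gamma_L$. Taking $J=I$ and averaging over cells gives $\overline Y-\theta_0=f_0(\iota)$.

The variable $\gamma_J$ depends only on $(U_e)_{e\subseteq J}$, and $E_i\gamma_J=0$ for $i\in J$. The $\gamma_J$ are therefore uncorrelated. By symmetry across cells, for any cell $I\supseteq J$,

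$$\Sigma=\sum_{L\in\mathcal J}\pi_L^2\mathrm{Var}(\gamma_L)=\sum_{\emptyset\ne L\subseteq I}\pi_L\mathrm{Var}(\gamma_L)\succeq\pi_J\sum_{\emptyset\neq L\subseteq J}\mathrm{Var}(\gamma_L)=\pi_J\mathrm{Var}(h_J).$$

The case $J=I$ shows that $\Sigma$ is nonsingular.

Finally, $\partial_Jf_0(\iota)=\sum_{L\supseteq J}W_L$, so

$$T_J-\partial_Jf_0(\iota)=\sum_{L\not\supseteq J}\frac{\pi_{J\cup L}}{\pi_L}W_L-\pi_J(\overline Y-\theta_0).$$

Let $\Sigma=\mathrm I$. By orthogonality and (4), the second moments of each of the two terms sum over $J$ to at most $2^KKd/\underline C$. $\square$

#### Theorem 1

We have $(v'h_J)^2\le E[(v'h_J)^2]\,h_J'\mathrm{Var}(h_J)^+h_J$ almost surely, where $+$ denotes the Moore–Penrose inverse. The last factor is integrable and does not depend on $v$. Since the $h_J$ have finitely many distinct laws, (3) holds for some $\eta$. Theorem 2 then applies. $\square$

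#### Theorem 2

It suffices to consider an arbitrary sequence in $\mathcal P_\eta$, and to prove each claim along a further subsequence of any subsequence. The test and the class are affine invariant, so we may take $\Sigma=\mathrm I$. By Lemma 4, we may assume that $\Xi(\widehat t)$ and $\Xi(t^*)$ have a common limit in distribution. Lemma 2(c), applied conditionally on $f_n$, shows that $\mu>0$ almost surely in the limit. In particular, $P(\widehat S\text{ is singular})\to0$.

For $v=\widehat S^{-1/2}a$, we have $\widehat M(v)=\sum_ja_j\widehat M(v_j)$. The Cauchy–Schwarz inequality gives $\|\widehat M(v)\|\le\widehat\rho\,(v'\widehat Sv)^{1/2}$. It also gives $\|\widehat M(v_j)\|\le\lambda|v_j|$. For the jet $\widehat t$, we therefore have

$$\lambda/s\le\widehat\rho\le\lambda(d/\mu)^{1/2}.\tag{5}$$

**Step 1: size.** By (5), $\widehat V\succeq\widehat V_u+\kappa\widehat\rho\,\widehat S\succeq[\lambda_{\min}(V)+\kappa w]\,\mathrm I$. Rejection thus implies

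$$Z:=|F|^2-q[\lambda_{\min}(V)+\kappa w]>0.$$

The variable $Z$ is a continuous function of $\Xi$ on $\{\mu>0\}$. Let $Z_\infty$ be its limit in distribution. By the portmanteau theorem and Lemma 3, applied conditionally on $f_n$, for $\varepsilon\in(0,q/2]$,

$$\limsup_nE[\phi_\alpha]\le P(Z_\infty\ge0)\le\liminf_nP(Z(t^*)>-\varepsilon)\le1-G_d(q-\varepsilon).$$

Letting $\varepsilon\downarrow0$ proves (i).

**Step 2: rate.** We have $\widehat V\preceq(1+\kappa\widehat\rho)\widehat S$, and $\widehat\rho=O_P(1)$ by (5). This proves (ii).

**Step 3: a Gaussian limit implies $\widehat\rho\overset p\to0$.** Suppose that $\overline Y-\theta_0\overset d\to\mathcal N(0,\mathrm I)$. The same then holds for $f_n(\xi)$. By Lemma 2(a), all its moments converge. Thus each coordinate satisfies $\limsup_n\|f_{n,j}(\xi)\|_p\le p^{1/2}$ for $p\ge2$.

Write $M_j(x)$ for the matrix built from the jet of $f_n$ at $x$, and fix $r\in[0,1/2]$. Given $(f_n,\xi)$, the polynomial $y\mapsto f_{n,j}(r\xi+\sqrt{1-r^2}\,y)$ has coefficients $(1-r^2)^{|J|/2}\partial_Jf_{n,j}(r\xi)$. If $y$ is an independent copy of $\xi$, its value has the same unconditional law as $f_{n,j}(\xi)$. We apply (G5) conditionally to each of the at most $K^2$ blocks of $M_j(r\xi)$, and take expectations. This gives

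$$\limsup_nE\|M_j(r\xi)\|\le c\,p^{-1}\limsup_n\|f_{n,j}(\xi)\|_p\le c\,p^{-1/2},$$

where $c$ does not depend on $p$. Since $p$ is arbitrary, $E\|M_j(r\xi)\|\to0$.

The map $r\mapsto M_j(r\xi)$ is a polynomial of degree at most $K-2$. By Lagrange interpolation, $M_j(\xi)$ is a fixed linear combination of its values at $K-1$ points of $[0,1/2]$. Hence $\lambda(t^*)\overset p\to0$. By Lemma 4 and (5), $\widehat\rho\overset p\to0$.

**Step 4: consequences of $\widehat\rho\overset p\to0$.** By (5) and Lemma 4, $\lambda(t^*)\overset p\to0$. This variable is bounded in $L_8$, so $E[\delta(f_n)^4]=E[\lambda(t^*)^4]\to0$. Lemma 2(b) gives $F(t^*)\overset d\to\mathcal N(0,\mathrm I)$ and $V(t^*)\overset p\to\mathrm I$, and Lemma 4 transfers both limits to the data.

With probability tending to one, $\widehat V_u$ is then positive definite, so that $\widehat V=\widehat V_u+\kappa\widehat\rho\,\widehat S\overset p\to\mathrm I$. Both Wald statistics equal $|F+\theta_0-\theta|^2(1+o_P(1))$. Along a further subsequence, $\theta_0-\theta$ converges or diverges in norm. The statistics then have a common continuous limit or both diverge, and (iii) follows. $\square$

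#### Theorem 3

Take $\Sigma=1$. Since $d=1$, we have $w=\lambda s$. For a jet and $x>0$, let

$$H(x):=xS_1^{1/2}+\lambda\sum_{k=2}^K\frac{x^k}{k\sqrt{(k-1)!}},\qquad H^\kappa:=\min\{z(V_++\kappa w)^{1/2},\,H(z^*)\}.$$

**Step 1: a bound for any standardized $f$.** Suppose that $f(\xi+y)=0$ for some $|y|\le x$. Taylor's formula gives $f(\xi)=-\sum_{J\in\mathcal J}t_Jy^J$. The linear term is at most $xS_1^{1/2}$ in absolute value. For $k\ge2$,

$$\Big|\sum_{|J|=k}t_Jy^J\Big|=\frac1k\Big|\sum_i\sum_{|B|=k-1}y_i\,(M_1)_{\{i\},B}\,y^B\Big|\le\frac{\lambda x^k}{k\sqrt{(k-1)!}},$$

because $\sum_{|B|=k-1}(y^B)^2\le|y|^{2(k-1)}/(k-1)!$. Therefore $P(|F|>H(x))\le P(D>x)$, where $D:=\mathrm{dist}(\xi,\{f=0\})$.

With multiway clustering, split $\xi=(\xi_1,\dots,\xi_K)$ by population, so that $f$ is affine in each block. We construct $\zeta_1,\dots,\zeta_K$ recursively, with $f(\zeta_1,\dots,\zeta_k,0,\dots,0)=0$ for each $k$. Given the earlier blocks, the map $y\mapsto f(\zeta_1,\dots,\zeta_{k-1},y,0,\dots,0)$ is linear. It thus vanishes on the orthogonal complement of a unit vector $\nu_k$ that depends only on $\xi_1,\dots,\xi_{k-1}$. Put $\zeta_k:=\xi_k-(\nu_k'\xi_k)\nu_k$. Then $D^2\le\sum_k(\nu_k'\xi_k)^2\sim\chi^2(K)$, so $P(D>x)\le1-G_K(x^2)$.

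For a general design, (G3) and Hölder's inequality give $1=\|F\|_2\le(p-1)^{Kp/(2(p-2))}\|F\|_1$. Letting $p\downarrow2$ yields $\|F\|_1\ge e^{-K}$, as in O'Donnell (2014, Chapter 9). Since $E[F]=0$, the Cauchy–Schwarz inequality shows that $\{f\ge0\}$ and $\{f\le0\}$ each have probability at least $e^{-2K}/4\ge\Phi(-2\sqrt K)$. The variable $D$ is the larger of the distances to these two sets. By (G4), $P(D>x)\le2\Phi(2\sqrt K-x)$.

In both cases, the bound on $P(|F|>H(x))$ is continuous in $x$ and equals $\alpha$ at $x=z^*$.

**Step 2: a limit that is uniform over polynomials.** We claim that

$$\limsup_{\kappa\to\infty}\ \sup_f\,P(|F|+1/\kappa>H^\kappa)\le\alpha.\tag{6}$$

Take $\kappa\to\infty$ and a sequence of standardized polynomials along which $\delta$, which is bounded, converges.

If $\delta\to0$, Lemma 2(b) gives $F\overset d\to\mathcal N(0,1)$, $V\overset p\to1$ and $S_1\ge1-o_P(1)$. Since $z^*\ge z$, we get $H^\kappa\ge z-o_P(1)$, which suffices.

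If $\delta$ has a positive limit, Lemma 2 shows that $1/w$ and $1/\lambda=s/w$ are $O_P(1)$. Fix $x<z^*$. With probability tending to one, $H^\kappa-1/\kappa=H(z^*)-1/\kappa\ge H(x)$. Applying Step 1 and letting $x\uparrow z^*$ proves (6).

**Step 3: back to the data.** For fixed $\kappa$ and large $n$, $\widehat H\ge H^\kappa(\widehat t)$. As in Step 1 of the previous proof, Lemma 4 bounds the limiting non-coverage probability by the supremum in (6). Letting $\kappa\to\infty$ proves validity. Next, $\widehat H\le H(z^*)=O_P(1)$. Finally, if $\kappa_n\widehat\rho\overset p\to0$, the argument of Step 4 of the previous proof gives $\widehat V_u\overset p\to1$ and $\widehat S_1\ge1-o_P(1)$. Hence $\widehat H\overset p\to z$. $\square$

#### Theorem 4

Write $\psi_I:=\psi_I(\beta_0)$. Then

$$B_I-\theta A_{I,1}=\psi_I+(\theta_0-\theta)A_{I,1}+\sum_{k\ge2}\beta_{0k}A_{I,k}.$$

Exchanging $I_1$ and $I_k$ changes the sign of the determinant whose first column is $A_{I_1,k}$. The last sum therefore averages to zero. Thus $Y^*(\theta)=Y^\psi+(\theta_0-\theta)Y^A$, where $Y^\psi$ and $Y^A$ have $\psi_{I_1}$ and $A_{I_1,1}$ as first columns.

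These two arrays have the representation in Assumption 1, with multiplicities $pm_r$. They are square integrable, by independence of disjoint cells. The proof of Theorem 1, applied to $(Y^\psi,Y^A)$, shows that $Y^*(\theta)$ satisfies (3) with a single $\eta$ for all $\theta$. If $Y^*(\theta_0)$ has zero variance, then $\widehat S=0$ and the test never rejects. Otherwise, Theorem 2(i) applies. This proves (i).

We now show that

$$\overline{Y^\psi}=\det(E[A_I])\,\overline\Psi+R_n,\qquad \|R_n\|_2=o(\sigma_n).$$

This is immediate if $p=1$. For $p\ge2$, expand the determinant along its first column. Then $\overline{Y^\psi}$ is the average of $Q_L'\psi_I$ over disjoint $I$ and $L$, where $L$ has multiplicities $(p-1)m_r$ and $Q_L$ is the vector of cofactors, averaged over the partitions of $L$. By Cramer's rule, $E[Q_L]'\overline\psi=\det(E[A_I])\overline\Psi$.

Decompose $\psi$ and $Q-E[Q]$ as in Section 2.3. The remainder is

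$$R_n=\sum_{J_1\cap J_2=\emptyset}\pi_{J_1,J_2}\,(\gamma^Q_{J_2})'\gamma^\psi_{J_1},$$

where $\pi_{J_1,J_2}\le c\,\pi_{J_1}\pi^Q_{J_2}$ is the proportion of disjoint pairs $(I,L)$ with $J_1\subseteq I$ and $J_2\subseteq L$. Terms with different unions $J_1\cup J_2$ are orthogonal, and each union arises from at most $2^{pK}$ pairs. The two factors of each term are independent. Hence

$$E[R_n^2]\le c\,\mathrm{tr}\,\mathrm{Var}(\overline\psi)\ \mathrm{tr}\,\mathrm{Var}(\overline Q).$$

The first trace is $O(\sigma_n^2)$ by the bound on the condition number, and the second is $O(1/\underline C)$. This proves the claim.

Since $\mathrm{Var}(\overline{Y^A})\to0$ and $\theta-\theta_0=O(\sigma_n)$, we obtain

$$\big\|\overline{Y^*(\theta)}-\det(E[A_I])\,(\overline\Psi+\theta_0-\theta)\big\|_2=o(\sigma_n).$$

Theorem 2(iii) then gives $\widehat V/(\sigma_n\det E[A_I])^2\overset p\to1$. Finally, $\widehat\theta-\theta_0=\overline\Psi+o_P(1)|\overline\psi|=\overline\Psi+o_P(\sigma_n)$. As $\overline\Psi/\sigma_n$ has a continuous limit, (ii) follows. $\square$

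### A.3 Proof of the key lemmas

#### Lemma 2

**Part (a).** We have $E|t|^2=\sum_J2^{|J|}|a_J|^2\le2^Kd$. Apply (G3), and note that $6^{K/2}d^{1/2}\le\Lambda$.

**Part (b).** We have $E[t_Jt_J']=\sum_{L\supseteq J}a_La_L'$ and $\sum_{\emptyset\ne J\subseteq L}(-1)^{|J|+1}=1$. Hence $E[V]=\mathrm I$ and $E[S]\succeq E[S_1]\succeq\mathrm I$.

Let $\widetilde t_k:=((-1)^{|J|+1}t_{J,k})_{J\in\mathcal J}$. The derivative $\partial_iV_{jk}$ is the $\{i\}$-th entry of $M_j\widetilde t_k+M_k\widetilde t_j$. Thus $|\nabla V|\le2\lambda s$, and likewise $|\nabla S_1|\le2\lambda s$. By (G1) and (a),

$$\|V-\mathrm I\|_2\le\|\nabla V\|_2\le2\Lambda\delta,\qquad \|S_1-E[S_1]\|_2\le2\Lambda\delta.\tag{7}$$

Let $u_j(x):=\int_0^1(\nabla f_j)(rx)\,dr$ and $\Gamma_{jk}:=u_j'\nabla f_k$. Because $f$ is multilinear and $f(0)=0$, we have $x'u_j(x)=f_j(x)$ and $\mathrm{div}\,u_j=0$. Gaussian integration by parts gives

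$$E[f_jg]=E[u_j'\nabla g]\tag{8}$$

for every locally Lipschitz $g$ such that $g$ and $\nabla g$ grow at most polynomially. In particular, $E[\Gamma]=\mathrm I$.

The Hessian of $f_j$ is a submatrix of $M_j$. Writing $u=(u_1,\dots,u_d)$, we get

$$|u(x)|\le\int_0^1s(rx)\,dr,\qquad|\nabla\Gamma(x)|\le s(x)\int_0^1\lambda(rx)\,dr+\lambda(x)\int_0^1s(rx)\,dr.$$

By multilinearity, the jet at $rx$ is the expectation of the jet at $rx+\sqrt{1-r^2}\,\xi$. Both $s$ and $\lambda$ are convex functions of the jet. Jensen's inequality thus gives $\|s(r\xi)\|_4\le\Lambda$ and $\|\lambda(r\xi)\|_4\le\delta$. With (G1),

$$\|u\|_4\le\Lambda,\qquad\|\Gamma-\mathrm I\|_2\le2\Lambda\delta.\tag{9}$$

For a unit vector $v$, let $\varphi(r):=E\,e^{\mathrm irv'F}$. By (8) and (9), $|\varphi'(r)+r\varphi(r)|\le2\Lambda\delta|r|$. Integrating the derivative of $e^{r^2/2}\varphi(r)$ gives $|\varphi(r)-e^{-r^2/2}|\le2\Lambda\delta$.

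**Part (c).** Call a function $g\ge0$ *$k$-regular* if $g(y)\le e^{k\sqrt K|x-y|}g(x)$ for all $x,y$. Such a function is either identically zero or everywhere positive. In the second case, let $\overline g:=\exp E[\log g(\xi)]$. Then (G2) gives

$$E[g^p]\le\overline g^{\,p}\,e^{k^2Kp^2/2}\qquad\text{for all real }p.\tag{10}$$

Let $\partial_y$ denote the derivative along a unit vector $y$, so that $\partial_yt_J=\sum_{i\notin J}y_it_{J\cup\{i\}}$. Put $s_v:=(v'Sv)^{1/2}$. By the Cauchy–Schwarz inequality,

$$\sum_{J\in\mathcal J}(\partial_yv't_J)^2\le\sum_{J\in\mathcal J}\sum_{i\notin J}(v't_{J\cup\{i\}})^2\le Ks_v^2.$$

Next, let $b_1,b_2$ be vectors indexed by $\mathcal J$. Then $b_1'(\partial_yM_j)b_2=\widetilde b'M_jb_2$, where $\widetilde b_A:=\sum_{i\in A}y_ib_{1,A\setminus\{i\}}$ and $b_{1,\emptyset}:=0$. Since $|\widetilde b|^2\le K|b_1|^2$, we get

$$\|\partial_yM_j\|\le\sqrt K\,\|M_j\|.$$

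By Grönwall's inequality along segments, $s_v$ and $\|M_j\|$ are 1-regular. Hence $s$ and $\lambda$ are 1-regular, and $\mu=\min_{|v|=1}s_v^2$ is 2-regular.

For $|v|=1$, $E[s_v^2]\ge1$. So $S$ is positive definite everywhere, and $w$ is well defined and 4-regular. By (10) with $p=2$, $\overline{s_v}\ge e^{-K}$. By (10) with $p=-d$,

$$E[s_v^{-d}]\le e^{Kd+Kd^2/2}\le\Lambda^{3/2}.$$

The average of $s_v^{-d}$ over the unit sphere equals $(\det S)^{-1/2}$. Jensen's inequality therefore gives $\overline{\det S}\ge\Lambda^{-3}$.

Also, $\overline s\le(2^Kd)^{1/2}\le e^{Kd/2}$, and $\overline\lambda\ge\delta e^{-2K}$ by (10) with $p=4$. Since $\mu\ge\det S/s^{2(d-1)}$, we obtain $\overline\mu\ge\Lambda^{-4}$ and $\overline w\ge\delta\Lambda^{-6}$. Finally, (10) with $p=-2$ gives

$$\|1/\mu\|_2\le e^{4K}\Lambda^4\le\Lambda^8,\qquad\|1/w\|_2\le e^{16K}\Lambda^6/\delta\le\Lambda^{22}/\delta.\qquad\square$$

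#### Lemma 3

Let $\mathcal E$ be the event in the statement. If $\delta=0$, then $f$ is linear, $V=\mathrm I$ and $w=0$, and the bound is an equality.

**Case $\delta>\Lambda^{-12}$.** We have $\lambda_{\min}(V)\ge-s^2$, so $\mathcal E$ implies $\kappa<(\Lambda|t|^2+1)/w$. By Markov's inequality, the Cauchy–Schwarz inequality and Lemma 2,

$$P(\mathcal E)\le(\Lambda^3+1)\Lambda^{34}/\kappa\le\Lambda^{-1}\le\alpha\le1-G_d(q-\varepsilon).$$

**Case $0<\delta\le\Lambda^{-12}$.** Let $\Delta:=\Lambda^{12}\delta\le1$ and $\ell:=q-\varepsilon+\Delta\in[q/2,q+1]$. Define

$$D:=q|V-\mathrm I|+(\Delta-q\kappa w)_+,\qquad X:=|F|^2+D.$$

We have $\lambda_{\min}(V)\ge1-|V-\mathrm I|$ and $q\kappa w\ge\Delta-(\Delta-q\kappa w)_+$. Hence $\mathcal E\subseteq\{X>\ell\}$.

*Step 1: the Stein equation.* Let

$$\omega(x):=\frac{G_d(x\wedge\ell)-G_d(x)G_d(\ell)}{2xG_d'(x)},$$

extended by continuity at zero, and let $\omega'(\ell)$ be the left derivative. Since $(2xG_d'(x))'=(d-x)G_d'(x)$,

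$$(x-d)\omega(x)-2x\omega'(x)=\mathbf 1\{x>\ell\}-[1-G_d(\ell)].\tag{11}$$

A change of variables gives

$$\omega(x)=\begin{cases}\tfrac12[1-G_d(\ell)]\int_0^1r^{d/2-1}e^{x(1-r)/2}\,dr,&x\le\ell,\\[1mm]\tfrac12G_d(\ell)\int_1^\infty r^{d/2-1}e^{-x(r-1)/2}\,dr,&x\ge\ell.\end{cases}$$

So $0\le\omega'\le\omega/2$ on $[0,\ell]$, and $\omega$ is decreasing and convex on $[\ell,\infty)$. Moreover, $\omega(\ell)\le1/(8\ell G_d'(\ell))$, and (11) gives $|\omega'(\ell+)|\le(1+d\,\omega(\ell))/(2\ell)$. Therefore

$$0\le\omega\le\Lambda^2/4,\qquad|\omega'|\le\Lambda^4/2.\tag{12}$$

*Step 2: integration by parts.* Apply (8) to $g=f_j\,\omega(X)$ and sum over $j$. The chain rule is valid despite the kink of $\omega$, because $\nabla X=0$ almost everywhere on $\{X=\ell\}$. Combining the result with (11), we find that $P(X>\ell)-[1-G_d(\ell)]$ equals

$$E\Big[\omega(X)\,\mathrm{tr}(\Gamma-\mathrm I)+2\omega'(X)F'(\Gamma-\mathrm I)F+\omega'(X)\sum_jf_j\,u_j'\nabla D+\big(\omega(X)-2\omega'(X)\big)D\Big].$$

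By (9), (12), Lemma 2(a) and Hölder's inequality, this is at most

$$\Lambda^7\big(\|\Gamma-\mathrm I\|_2+\|D\|_2+\|\nabla D\|_2\big).\tag{13}$$

*Step 3: the error is smaller than the gain.* By (7) and (9), $\Gamma-\mathrm I$ and the first term of $D$ contribute at most $2\Lambda\delta+4\Lambda^2\delta\le\Lambda^3\delta$ to the parenthesis in (13).

The second term of $D$ and its gradient vanish almost everywhere outside $\{q\kappa w<\Delta\}$. On that event, they are bounded by $\Delta$ and $4\sqrt K\Delta$, because $w$ is 4-regular. Since $1+4\sqrt K\le\Lambda$, Markov's inequality and Lemma 2(c) bound their contribution by

$$\Lambda\Delta\,P(q\kappa w<\Delta)^{1/2}\le\frac{\Lambda\Delta^2}{q\kappa}\|1/w\|_2\le\frac{\Lambda^{48}\delta}{\kappa}\le\Lambda^3\delta.$$

Thus $P(\mathcal E)\le1-G_d(\ell)+2\Lambda^{10}\delta$. By (2), $G_d(\ell)-G_d(q-\varepsilon)\ge\Delta/\Lambda=\Lambda^{11}\delta$, which exceeds $2\Lambda^{10}\delta$. The result follows. $\square$

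#### Lemma 4

The map $\Xi$ is Lipschitz on each ball of jets, with a constant that does not depend on $n$. We may therefore neglect changes in a jet whose norm is small in probability. By orthogonality, the jets of $f_0$ at $\iota$ and at $\xi$ both have expected squared norm $\sum_J2^{|J|}E|W_J|^2\le2^Kd$. This gives tightness. By Lemma 1, we may replace $\widehat t$ by the jet of $f_0$ at $\iota$.

**Step 1: truncation.** For $b>0$, let

$$W_J^b:=\pi_J\prod_{i\in J}(1-E_i)\big[h_J\mathbf 1\{\pi_J|h_J|^2\le b\}\big].$$

Like $W_J$, this variable depends only on $(U_e)_{e\subseteq J}$ and satisfies $E_iW_J^b=0$ for $i\in J$. By Lemma 1, each coordinate of $h_J$ has second moment at most $1/\pi_J$. Then (3) gives $E[\pi_J|h_J|^2\mathbf 1\{\pi_J|h_J|^2>b\}]\le d^2\eta(b/d)$. Using (4),

$$\sum_JE|W_J-W_J^b|^2\le2^Kd^2\eta(b/d),\qquad|W_J^b|\le2^K(b\pi_J)^{1/2}\le c\prod_{i\in J}C(i)^{-1/2},\tag{14}$$

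where $c$ may now depend on $b$. As $b\to\infty$, the effect of truncation on the jets at $\iota$ and $\xi$ thus tends to zero in $L_2$, uniformly in $n$. In Steps 2 and 3, we fix $b$ and work with $f(x):=\sum_JW_J^bx^J$.

**Step 2: replacing one coordinate.** Fix an integer $k\ge1$ and a smooth, compactly supported function $g$. Let

$$\Theta(t):=g\big(F,V,S,S_1,\mathrm{tr}\,M_1^{2k},\dots,\mathrm{tr}\,M_d^{2k}\big).$$

Since $|t|^2=|F|^2+\mathrm{tr}\,S$, $\Theta$ vanishes outside a fixed ball. The arguments of $g$ are given by multilinear forms in $t$ whose norms are bounded in $n$, because $|M_j|\le2^{K/2}|t|$. So the derivatives of $\Theta$ up to order three are bounded uniformly in $n$.

Fix a cluster $i$. Changing the sign of all $t_J$ with $i\in J$ leaves $F,V,S,S_1$ unchanged, and conjugates each $M_j$ by a diagonal matrix of signs. It therefore leaves $\Theta$ unchanged.

Order the clusters. Let $x$ have coordinates $\xi_l$ for $l<i$ and $1$ for $l>i$, and let $x_i$ be either $1$ or $\xi_i$. The jet of $f$ at $x$ equals $t^0+x_it^1+t^2$, where:

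- for $J\not\ni i$, $t^0_J=\partial_Jf|_{x_i=0}$, $t^1_J=\partial_{J\cup\{i\}}f$ and $t_J^2=0$;
- for $J\ni i$, $t^0_J=t_J^1=0$ and $t^2_J=\partial_Jf$.

None of the three depends on $x_i$, and $|t^1|=|t^2|$.

Expand $\Theta$ to second order around $t^0$. The terms that are linear in $x_i$ have coefficients $\nabla\Theta(t^0)[t^1]$ and $\nabla^2\Theta(t^0)[t^1,t^2]$. The first has mean zero, because $t^0$ involves no $U_e$ with $i\in e$ and $E_it^1=0$. The second is zero by the sign symmetry, which fixes $t^0$ and $t^1$ and reverses $t^2$. Since $E[x_i^2]=1$ in both cases, the expansion has the same mean for $x_i=1$ and $x_i=\xi_i$. The replacement thus changes $E[\Theta]$ by at most $c\,E|t^2|^3$.

**Step 3: summing the errors.** Expanding $|t^2|^4$ and using the independence of $x$ and the data, we get

$$E|t^2|^4\le c\sum_{L_1,\dots,L_4\ni i}\big|E\big[(W^b_{L_1})'W^b_{L_2}\,(W^b_{L_3})'W^b_{L_4}\big]\big|.$$

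A term vanishes if some cluster belongs to exactly one of the four sets. Otherwise, (14) bounds it by $c\,C(i)^{-2}\prod_{l\in L}C(l)^{-1}$, where $L:=(L_1\cup\dots\cup L_4)\setminus\{i\}$. Each $L$ arises from a bounded number of quadruples. Moreover,

$$\sum_L\prod_{l\in L}C(l)^{-1}\le\prod_{r=1}^R(1+1/C_r)^{C_r}\le e^K.$$

Hence $E|t^2|^3\le c\,C(i)^{-3/2}$. Replacing all coordinates in turn changes $E[\Theta]$ by at most $c\sum_rC_r^{-1/2}$, which tends to zero.

For each $k$, the arguments of $g$ therefore have the same subsequential limits in distribution at $\iota$ and at $\xi$. We also have $\mathrm{tr}\,M_j^{2k}\le\|M_j\|^{2k-2}|M_j|^2$, so

$$0\le(\mathrm{tr}\,M_j^{2k})^{1/(2k)}-\|M_j\|\le|M_j|/k.$$

Letting $k\to\infty$ and then $b\to\infty$ proves the conclusion of the lemma for the jet of $f_0$ at $\xi$.

**Step 4: standardization.** Let $\Omega_n:=\sum_JW_JW_J'$, so that $E[\Omega_n]=\mathrm I$. Terms indexed by disjoint sets are independent. By (4) and (14), each entry of $\sum_JW_J^b(W_J^b)'$ has variance at most $c\sum_{J\cap L\ne\emptyset}\pi_J\pi_L=O(1/\underline C)$. Together with the first bound in (14), this gives $\Omega_n\overset p\to\mathrm I$.

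Put $f_n:=\Omega_n^{-1/2}f_0$ when $\Omega_n$ is nonsingular, and let $f_n$ be any fixed standardized polynomial otherwise. Then $f_n$ is standardized and independent of $\xi$. Its jet at $\xi$ differs from that of $f_0$ by $o_P(1)$. $\square$
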